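# Finite-sample dependence-robust confidence intervals for capture-recapture surveys

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounds on pairwise odds ratios between capture-recapture (CRC) samples partially identify the size of a hidden population. The bootstrap interval of Sun, Van Baelen, Plettinckx and Crawford is justified when the whole study is replicated many times and the parameters lie in a compact set. Most studies produce one table. Under the same Poisson model, we construct an interval that has at least nominal coverage from a single table, for any number of samples and any positive cell means. Coverage rests on new exact confidence limits for nonlinear functions of Poisson means. The guarantee has no first-order cost at any fixed parameter whose identification set has positive length. There, as counts grow and with suitable tuning, the interval excludes nearby false population sizes with the highest limiting probability that a uniformly valid procedure can attain, even when several restrictions bind. We also show that the bootstrap interval has neither property.

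**Statement of Significance.** Investigators often know the direction and rough strength of dependence between their samples, but they cannot repeat a survey. This paper converts such knowledge into a confidence interval whose coverage, under Poisson sampling, is guaranteed for the survey actually conducted, however small the overlaps.

## 1 Introduction

CRC surveys infer the size of a population from the overlaps among several incomplete lists. Nobody observes how many people every list missed, so inference needs an assumption about dependence between lists. Sun et al. (2023) proposed bounding the odds ratios of selected pairs. They expressed these bounds as moment inequalities and inverted the test of Romano, Shaikh and Wolf (2014), obtaining the test inversion bootstrap (TIB) interval. Their main theorem gives coverage as the number $n$ of independent tables tends to infinity, uniformly over a compact parameter space. It does not address $n=1$, which they note is the usual case, or the length of the interval.

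Later partial identification methods also use approximate intervals (Dulce Rubio and Kennedy 2024; Tam 2026). Small-sample work has concentrated on two independent lists and a fixed population size, where conditioning gives a hypergeometric law (Chapman 1951; Rivest and Yauck 2023). For Poisson data, exact limits are classical for one mean (Garwood 1936) and for products and quotients of means (Harris 1971). Sums of such terms are harder. Even for weighted sums of means, the interval of Fay and Feuer (1997) can undercover (arXiv:2612.07978). A general remedy is to maximize a p-value over a confidence region for the nuisance parameters (Berger and Boos 1994). The limits developed here need no such region.

Combining several bounds is a separate problem (Chernozhukov, Lee and Rosen 2013). Ponomarev and Semenova (2024) and Balaji and Lehmann (2026) gain precision from convex combinations of bounds. The latter paper chooses the weights by sample splitting, among other methods, and is the closest precedent for our pooling step.

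In this paper, we strengthen the theorem of Sun et al. within their Poisson model in three ways.

1. Coverage holds for every $n\ge1$, without compactness (Theorem 1a).
2. If the pairs determining the identification set have expected counts at least $N$, the interval's relative excess is of order at most $\sqrt{\log(2\omega)/N}$ with high probability, once this quantity is small. Here $\omega$ is the number of restricted pairs and the error levels are fixed (Theorem 1b).
3. With suitable tuning, the interval is asymptotically most accurate at every fixed parameter with positive cell means and a nondegenerate identification set (Theorem 2).

The main new tools are Lemmas 1 and 2. All proofs are in the Supplementary Appendix.

## 2 Setting

A survey with $k$ samples has $2^k-1$ observable capture histories. Their counts are independent Poisson variables with mean vector $m\in(0,\infty)^{2^k-1}$. As in Sun et al., the population size $M$ is the sum of all cell means, including that of the unobserved cell.

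We observe $n\ge1$ independent tables and let $X$ be their sum, so $X_i\sim\mathrm{Poisson}(nm_i)$. Large $n$ therefore also describes one table from a large population.

For the $j$th restricted pair, write $m^{(j)}=(a,b,c)$ for the expected numbers in both samples, in the first but not the second, and in the second but not the first. Define $X^{(j)}$ likewise. The investigator assumes that

$$\eta_j\le \frac{a(M-a-b-c)}{bc}\le \xi_j,\qquad j=1,\dots,\omega, \tag{1}$$

where $0\le\eta_j<\xi_j<\infty$.

Throughout, $0<\alpha<1$, $\Phi$ is the standard normal distribution function, $z=\Phi^{-1}(1-\alpha)$, and $\|\phi\|_m^2=\sum_i m_i\phi_i^2$.

## 3 Methods

### 3.1 Partial identification

Define

$$f_\gamma(a,b,c)=a+b+c+\gamma\frac{bc}{a},\qquad \ell_j(m)=f_{\eta_j}(m^{(j)}),\qquad u_j(m)=f_{\xi_j}(m^{(j)}),$$

and put $L=\max_j\ell_j$ and $U=\min_j u_j$. Rearranging (1) gives the identification set $[L(m),U(m)]$ of Sun et al. Our parameter space is the whole set

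$$\Theta=\{(M,m):L(m)\le M\le U(m)\}.$$

Their Theorem 1 states that the TIB interval $C_n$ satisfies

$$\liminf_{n\to\infty}\ \inf_{(M,m)\in\Theta_0}P_m(M\in C_n)\ge1-\alpha\quad\text{for compact }\Theta_0\subset\Theta. \tag{2}$$

### 3.2 Exact limits for one restriction

#### 3.2.1 Upper limits

By a *posynomial* we mean a finite sum $g(\mu)=\sum_{v}g_v\mu^v$ on $(0,\infty)^D$, where $g_v>0$, $v\in\mathbb Z^D$ and $\mu^v=\prod_i\mu_i^{v_i}$. We require it to be homogeneous of degree $1$ or $-1$. Each $f_\gamma$ is an example.

For a count vector $x$, let $G_x$ have independent $\mathrm{Gamma}(x_i+1,1)$ coordinates. For $t>0$, with $1/\infty=0$, define

$$\tau_r(x)=\frac{t^r}{\mathbb E\,[g(G_x)^r]},\qquad p(x,t)=\frac{\sum_{r\le0}\tau_r(x)}{\sum_{r\in\mathbb Z}\tau_r(x)},\qquad \bar g_\alpha(x)=\sup\{t:p(x,t)>\alpha\}.$$

When $D=1$ and $g(\mu)=\mu$, this is Garwood's limit.

**Lemma 1** (Exact upper limit).

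(a) If $X$ has independent Poisson coordinates with positive mean vector $m$, then $P\{g(m)\le\bar g_\alpha(X)\}\ge1-\alpha$.

(b) For every integer $r\ge1$, $\ \bar g_\alpha(x)\le\{\mathbb E[g(G_x)^r]/\alpha\}^{1/r}$.

(c) Suppose $x_n/n\to\mu\in(0,\infty)^D$ and $\alpha_n\to\alpha$. Let posynomials $g_n$ have exponents in a fixed finite set and coefficients converging to those of $g$. Then

$$\frac{\bar g_{n,\alpha_n}(x_n)}{g_n(x_n)}=1+\frac{z\|\nabla g(\mu)\|_\mu}{g(\mu)\sqrt n}+o(n^{-1/2}).$$

#### 3.2.2 Lower limits

The hypothesis $f_\gamma\le M$ is convex in the log means. We condition on its constrained maximum likelihood estimate, in the spirit of conditional tests for Gaussian inequalities (Cox and Shi 2023). To make this possible for counts, we couple them to a continuous exponential family.

Fix $\gamma>0$ and $M>0$. For a positive $\mu=(a,b,c)$ with $f_\gamma(\mu)=M$, put

$$d=\gamma bc/a,\qquad w=(a-d,\ b+d,\ c+d),\qquad \kappa=1+d\,(a^{-1}+b^{-1}+c^{-1}).$$

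Let $I_\mu$ be the interval of $\lambda>-d/M$ for which $\mu+\lambda w$ is positive. Define

$$q_\mu(\lambda)=(1+\lambda)\{1+\kappa(\lambda+d/M)\}\prod_{i=1}^3\frac{\mu_i^{\mu_i+\lambda w_i}}{\Gamma(\mu_i+\lambda w_i)}$$

on $I_\mu$, and set $q_\mu=0$ elsewhere.

We show in the Appendix that each positive $y$ with $f_\gamma(y)>M$ has a unique representation $y=\mu+\lambda w$ with $\lambda>0$. For such $y$, set

$$\pi(y,M)=\int_\lambda^\infty q_\mu\Big/\int_{-\infty}^\infty q_\mu .$$

If $f_\gamma(y)\le M$, set $\pi(y,M)=1$. The lower limit is

$$\underline f_{\gamma,\alpha}(x)=\inf\{M:\pi(y,M)>\alpha\text{ for some }y\in x+(0,2)^3\}.$$

For $\gamma=0$, use Garwood's limit $\inf\{M:P(\mathrm{Poisson}(M)\ge x_1+x_2+x_3)>\alpha\}$.

**Lemma 2** (Exact lower limit).

(a) If $X$ has three independent Poisson coordinates with positive mean vector $m$, then $P\{f_\gamma(m)\ge\underline f_{\gamma,\alpha}(X)\}\ge1-\alpha$.

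(b) The limit $\underline f_{\gamma,\alpha}(x)$ is at least the infimum of $f_\gamma(\mu)$ over positive $\mu$ satisfying

$$\max_i|\sqrt{\mu_i}-\sqrt{x_i}|\le\sqrt2+\sqrt{2\log(32/\alpha)}.$$

(c) If $\alpha<1/2$ and $x_n/n\to\mu\in(0,\infty)^3$, then

$$\underline f_{\gamma,\alpha}(x_n)=f_\gamma(x_n)-z\sqrt n\,\|\nabla f_\gamma(\mu)\|_\mu+o(\sqrt n).$$

Neither limit has a tuning parameter, and both agree with the Wald limits to first order.

### 3.3 Dependence-robust interval estimates

#### 3.3.1 Definition and algorithm

Choose $0<\beta\le\alpha$ and $0<\varepsilon<1$ before seeing the data. We spend error probability $\beta$ on the *pairwise interval*

$$CI_{\rm pair}=\Big[\frac1n\max_j\underline f_{\eta_j,\,\beta/(2\omega)}(X^{(j)}),\ \ \frac1n\min_j\bar f_{\xi_j,\,\beta/(2\omega)}(X^{(j)})\Big].$$

Each of its $2\omega$ limits involves only three counts, whatever the value of $k$.

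The remaining $\alpha-\beta$ is spent on pooling restrictions. Both $U$ and $1/L$ have the form $F=\min_jF_j$, with $F_j=u_j$ or $F_j=1/\ell_j$. Each $F_j$ is a ratio $R/Q$ of homogeneous polynomials in the cell means with nonnegative coefficients. Write $Q=\sum_iQ_i$ as a sum of monomials. For a positive vector $\tilde m$, define the posynomial

$$F_j^\dagger(\mu)=\frac{R(\mu)}{Q(\tilde m)^2}\sum_i\frac{Q_i(\tilde m)^2}{Q_i(\mu)} .$$

By Cauchy–Schwarz, $F_j^\dagger\ge F_j$ everywhere, with equality at $\tilde m$. Their gradients therefore agree at $\tilde m$. This is the harmonic-mean device of Duffin and Peterson (1972).

A single split of the data is analyzed as follows.

1. Put each observed unit in a pilot table $X'$ independently with probability $\varepsilon$. Set $\tilde m_i=(X_i'+1)/(n\varepsilon)$ and $M^\circ=\{L(\tilde m)U(\tilde m)\}^{1/2}$.
2. For each of $F=U$ and $F=1/L$, let $J=\{j:F_j(\tilde m)\le(1+\varepsilon)F(\tilde m)\}$. Choose probability weights $\theta_j$ on $J$ minimizing $\|\sum_j\theta_j\nabla F_j(\tilde m)\|_{\tilde m}$, breaking ties by a fixed rule.
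3. With $g=\sum_j\theta_jF_j^\dagger$ and $\alpha'=(1-\varepsilon)(\alpha-\beta)$, compute
$$\hat F=\{n(1-\varepsilon)\}^{-\deg g}\,\bar g_{\alpha'}(X-X').$$
Call the two results $\hat U$ and $1/\hat L$.
4. Form $I=[\min(\hat L,M^\circ),\max(\hat U,M^\circ)]$.

We remove the randomness of the split by voting, as in Meinshausen, Meier and Bühlmann (2009). Let $CI_{\rm pool}$ be the convex hull of $\{M:P(M\in I\mid X)>\varepsilon\}$. If $\beta=\alpha$, set $CI_{\rm pool}=(0,\infty)$.

**Definition 1** (Exact test inversion interval). The exact test inversion (ETI) interval is $CI_{\rm ETI}=CI_{\rm pair}\cap CI_{\rm pool}$.

This interval is a deterministic function of the data.

#### 3.3.2 Coverage and accuracy

**Theorem 1** (Finite-sample properties of ETI). Let $n\ge1$, $k\ge2$, the restrictions (1), and the choices of $\beta$ and $\varepsilon$ be arbitrary.

(a) The coverage satisfies

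$$\inf_{(M,m)\in\Theta}P_m(M\in CI_{\rm ETI})\ge1-\alpha .$$

(b) Choose one pair attaining $L(m)$ and one attaining $U(m)$. Let $N$ be the smallest coordinate of $nm^{(j)}$ over these pairs. If $\delta=\{\log(64\omega/\beta)/N\}^{1/2}\le1/8$, then with probability at least $1-\beta$,

$$CI_{\rm ETI}\subseteq[e^{-48\delta}L(m),\ e^{19\delta}U(m)].$$

The constants in (b) are not optimized. The bound places no condition on the other pairs or on individual cells of the full table.

To describe accuracy, let $\sigma_L$ be the smallest $\|\cdot\|_m$-norm in the convex hull of $\{\nabla\ell_j(m):\ell_j(m)=L(m)\}$. Define $\sigma_U$ in the same way from the $u_j$ attaining $U(m)$. Both are positive: by Euler's identity, vectors in these hulls have dot product $L(m)$ or $U(m)$ with $m$.

**Theorem 2** (Asymptotic optimality of ETI). Fix $k$, the restrictions, and a positive $m$ with $L=L(m)<U=U(m)$. Let $h>0$.

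(a) Every sequence of confidence sets $C_n$ satisfying (2), randomized or not, obeys

$$\liminf_{n}P_m(L-h/\sqrt n\in C_n)\ge\Phi(z-h/\sigma_L),$$

$$\liminf_{n}P_m(U+h/\sqrt n\in C_n)\ge\Phi(z-h/\sigma_U).$$

(b) For $CI_{\rm ETI}$ with $\varepsilon=n^{-1/4}$ and any $\beta=\beta_n\to0$, both probabilities converge to these lower bounds.

## 4 Comparison with the bootstrap interval

We take TIB as defined in the supplement of Sun et al., with exact bootstrap quantiles and any fixed first-step level $\beta_0\in(0,\alpha)$. The first comparison shows that Theorem 1(a) is false for TIB.

**Proposition 1** (Sparse overlap). Let $k=2$ and $\eta_1>0$. For every fixed $n$,

$$\inf_{(M,m)\in\Theta}P_m(M\in CI_{\rm TIB})=0.$$

The second concerns an investigator who assumes nonnegative dependence when the samples are in fact independent. Every lower restriction then binds.

**Proposition 2** (Many binding restrictions). Suppose that $k$ mutually independent samples each capture a unit with probability $1/k$. Restrict all $\omega=\binom k2$ odds ratios to $[1,\xi]$, with $\xi>1$. Then $L=M<U$ and $\sigma_L^2<3M$. For every $h>0$,

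$$\limsup_{n}P_m(M-h/\sqrt n\notin CI_{\rm TIB})\le\alpha+\frac{h(\sqrt{2\log\omega}+2)}{(k-1)\sqrt M}.$$

For example, take $\alpha=0.05$ and $h=6\sqrt M$. Tuned as in Theorem 2, ETI excludes $M-h/\sqrt n$ with limiting probability above $0.96$ for every $k$. The upper bound for TIB tends to $0.05$ as $k$ grows.

## 5 Discussion

Under Poisson sampling, dependence-robust inference needs neither replicated surveys nor a compact parameter space. The arguments for $CI_{\rm pool}$ use only that each bound is a ratio of homogeneous polynomials with nonnegative coefficients, of overall degree one. They therefore also apply to bounds on higher-order log-linear interactions and to totals over finitely many strata, two extensions raised by Sun et al.

The results have several limitations.

- The guarantees concern the Poisson model and require the restrictions (1) to be correct.
- Theorem 2 is pointwise and excludes $L=U$. For parameters drifting toward a tie between restrictions, our length guarantee is Theorem 1(b).
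- Following Sun et al., we have not imposed $M\ge\sum_im_i$. Imposing it leaves Theorem 1 intact, and leaves Theorem 2 intact when $L>\sum_im_i$.
- Pooling requires integrals over the full table and can be uninformative when cells are empty. For small studies, $\beta=\alpha$ avoids both splitting and tuning. We have not compared finite-sample lengths numerically.

## Supplementary Appendix: Proofs

### A.1 Lemma 1

Fix $t$. By homogeneity, $g(G_x)$ exceeds $2t$ with positive probability and is below $t/2$ with positive probability. Hence $\tau_r(x)=O(2^{-|r|})$, and both $S_+=\sum_{r\ge1}\tau_r$ and $S_-=\sum_{r\le0}\tau_r$ are finite.

**Part (a).** We show that $P_m\{p(X,t)\le\alpha\}\le\alpha$ whenever $g(m)\ge t$. Taking $t=g(m)$ then gives the claim. Dividing $g$ by $t$, assume $t=1$.

For a nonnegative function $H$ on count vectors, define

$$\mathcal TH(x)=\sum_{v:\,x-v\ge0}g_v\frac{x!}{(x-v)!}H(x-v),\qquad x!=\prod_ix_i!.$$

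The Poisson mass function satisfies

$$\frac{x!}{(x-v)!}P_\mu(x)=\mu^vP_\mu(x-v). \tag{3}$$

Let $B$ be the set of count vectors $y$ such that $y+v$ has a negative coordinate for some exponent $v$. Summing (3) gives a version of the Stein–Chen identity (Chen 1975):

$$\mathbb E_m\mathcal TH(X)=g(m)\,\mathbb E_mH(X)\quad\text{if }H=0\text{ on }B. \tag{4}$$

For $y\in B$, some monomial of $g(G_y)$ has infinite expectation. Thus $\tau_r$ vanishes on $B$ for every $r\ge1$.

The key inequality is

$$\mathcal T\tau_r\le\tau_{r-1}\qquad(r\in\mathbb Z). \tag{5}$$

To prove it, put $Z_v=g_vG_x^v\,g(G_x)^{-r}$, $h_v=1/\mathbb E[Z_v^{-1}]$ and $h=\sum_vh_v$. The density of $G_x$ at $\mu$ is $P_\mu(x)$. By (3), the term indexed by $v$ in $\mathcal T\tau_r(x)$ therefore equals $h_v$, so $\mathcal T\tau_r(x)\le h$. Cauchy–Schwarz gives

$$\frac{h^2}{\sum_vZ_v}\le\sum_{v:\,h_v>0}\frac{h_v^2}{Z_v}.$$

Since $\sum_vZ_v=g(G_x)^{1-r}$, taking expectations yields $h^2\,\mathbb E[g(G_x)^{r-1}]\le h$ when $h>0$. This proves (5).

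Because $\tau_0=1$, summing (5) gives $\mathcal TS_+\le S_++1$ and $\mathcal TS_-\le S_--1$. Let

$$H=\min\{\alpha S_+,(1-\alpha)S_-\}.$$

This function vanishes on $B$. The second term attains the minimum exactly when $p\le\alpha$. Since $\mathcal T$ preserves order,

$$\mathcal TH\le\min\{\alpha(S_++1),(1-\alpha)(S_--1)\}\le H+\alpha-\mathbf 1\{p\le\alpha\}.$$

Suppose $g(m)>1$. Then (4) and (5) give $\mathbb E_m\tau_r\le g(m)^{-r}$ for $r\ge1$, so $\mathbb E_mH<\infty$. Consequently

$$P_m(p\le\alpha)\le\alpha-\{g(m)-1\}\mathbb E_mH\le\alpha .$$

If $g(m)=1$, approximate $m$ by scalar multiples at which $g>1$. The probability of a fixed event is continuous in $m$, so the bound persists.

**Part (b).** For $i\le0<r$, the variables $g(G_x)^i$ and $g(G_x)^r$ are oppositely ordered. Chebyshev's association inequality gives $\tau_i\tau_r\le\tau_{i+r}$. Summing over $i\le0$ gives $p(x,t)\le1/\tau_r(x)$, which proves the claim.

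**Part (c).** Put $W_n=\sqrt n\log\{g_n(G_{x_n})/g_n(x_n)\}$ and $s=\|\nabla g(\mu)\|_\mu/g(\mu)>0$. The delta method gives $W_n\Rightarrow N(0,s^2)$. Also,

$$|W_n|\le C\sqrt n\sum_i|\log(G_{x_n,i}/x_{n,i})|.$$

For every real $u$, Stirling's formula gives $\mathbb E(G_{x_n,i}/x_{n,i})^{u\sqrt n}\to e^{u^2/(2\mu_i)}$. Uniform integrability then yields $\log\mathbb Ee^{uW_n}\to s^2u^2/2$.

Take $t=g_n(x_n)e^{y/\sqrt n}$. Then $\log\tau_r=uy-\log\mathbb Ee^{uW_n}$ at $u=r/\sqrt n$. These concave functions of $u$ converge to $uy-s^2u^2/2$. By concavity, the convergence is locally uniform and the functions are eventually bounded above by $C'-|u|$. The Riemann sums therefore converge:

$$p(x_n,t)\to\frac{\int_{-\infty}^0e^{uy-s^2u^2/2}\,du}{\int_{-\infty}^{\infty}e^{uy-s^2u^2/2}\,du}=\Phi(-y/s).$$

Since $p$ is nonincreasing in $t$, the expansion follows. ∎

### A.2 Lemma 2

Let $\gamma>0$. Write $f=f_\gamma$, $d(a,b,c)=\gamma bc/a$ and $v_0=(-1,1,1)$, so that $w=\mu+d(\mu)v_0$.

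**Uniqueness of the representation.** Suppose $y=\mu+\lambda w$, with $f(\mu)=M$ and $\lambda\in I_\mu$. Put $S=\sum_iy_i$, $t=\lambda d(\mu)$ and $\rho=d(y-tv_0)$. Then

$$(1+\lambda)\mu=y-tv_0,\qquad \rho-t=d(\mu)>0,\qquad 1+\lambda=\frac{\rho}{\rho-t}. \tag{6}$$

Thus, given $y$, the number $t$ determines $(\mu,\lambda)$. Moreover,

$$M=\Psi(t,\rho):=(S-t+\rho)(1-t/\rho).$$

We have $\partial_t\Psi<0$ whenever $t<\min(S,\rho)$. At a representation,

$$\partial_\rho\Psi=1+\frac{t(S-t)}{\rho^2}=\frac{d(\mu)+\lambda M}{(1+\lambda)d(\mu)}>0,$$

and this derivative stays positive if $\rho$ is increased with $t$ fixed. A second representation with $t'<t$ would have $\rho'>\rho$. This gives the contradiction $\Psi(t,\rho)<\Psi(t,\rho')<\Psi(t',\rho')$.

**Existence.** Suppose $f(y)>M$. As $t$ increases from $0$ to the root of $d(y-tv_0)=t$ in $(0,\min(y_2,y_3))$, the value $\Psi(t,d(y-tv_0))$ moves continuously from $f(y)$ to $0$. At a point where it equals $M$, (6) defines a representation with $\lambda>0$.

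**Jacobian.** In the coordinates $\nu=(1+\lambda)\mu$,

$$y=\nu+d(\nu)\{1-M/f(\nu)\}v_0.$$

Since $v_0\cdot\nabla d=\kappa-1$ and $v_0\cdot\nabla f=\kappa$,

$$\det\frac{\partial y}{\partial\nu}=1+\frac{(\kappa-1)\lambda+\kappa d(\mu)/M}{1+\lambda}=\frac{1+\kappa\{\lambda+d(\mu)/M\}}{1+\lambda}>0 .$$

Lebesgue measure in $\nu$ is $(1+\lambda)^2\,d\lambda$ times a measure on $\{f=M\}$. The product of these two factors is the polynomial factor in $q_\mu$.

**Coupling.** For a scalar $m>0$, let $X\sim\mathrm{Poisson}(m)$ and let $Y$ have density proportional to $m^y/\Gamma(y)$ on $(0,\infty)$. For $i\in\{0,1\}$ and integers $x\ge0$,

$$\frac{P(\lfloor Y\rfloor=x+i)}{P(X=x)}\propto\int_0^1m^u\frac{\Gamma(x+1)}{\Gamma(x+i+u)}\,du .$$

By log-convexity of $\Gamma$, this ratio increases in $x$ for $i=0$ and decreases for $i=1$. Therefore $\lfloor Y\rfloor-1\le X\le\lfloor Y\rfloor$ in stochastic order. The additional atom of $\lfloor Y\rfloor-1$ at $-1$ preserves this ordering. Generating $X$ and $Y$ from one uniform variable by their quantile functions gives $X<Y<X+2$ almost surely. Apply this coupling independently to the three coordinates.

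**Part (a).** Take $M=f(m)$. If $M<\underline f_{\gamma,\alpha}(X)$, the coupling implies $\pi(Y,M)\le\alpha$. In particular, $Y$ has a representation.

Condition on $Y$ having a representation with $\lambda\in I_\mu$, and on $\mu$. By uniqueness and the Jacobian formula, $\lambda$ has density proportional to $q_\mu(\lambda)e^{\lambda\zeta}$, where $\zeta=\sum_iw_i\log(m_i/\mu_i)$. The function $f$ is convex in the logarithms of its arguments, and its gradient in those coordinates at $\mu$ is $w$. Thus

$$\zeta\le f(m)-f(\mu)=0 .$$

So $\lambda$ is stochastically no larger than a variable with density proportional to $q_\mu$. The conditional probability of $\pi(Y,M)\le\alpha$ is at most $\alpha$, which proves (a).

**Part (b).** The function $q_\mu$ is log-concave. For $\lambda>0$, comparing its tails from $\lambda$ and from $\lambda/2$ gives $\pi\le q_\mu(\lambda)/q_\mu(\lambda/2)$. With $y=\mu+\lambda w$, let

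$$K(\lambda)=\sum_i\{y_i\log(y_i/\mu_i)-y_i+\mu_i\}\ \ge\ \sum_i(\sqrt{y_i}-\sqrt{\mu_i})^2 .$$

The digamma function satisfies $0<\log u-\psi(u)<1/u$, and $w_i/y_i\le1/\lambda$. Each of the two affine factors of $q_\mu$ has logarithmic derivative at most $1/\lambda$. Hence

$$(\log q_\mu)'(\lambda)\le5/\lambda-K'(\lambda).$$

Since $K$ is convex and $K(0)=0$, integration over $[\lambda/2,\lambda]$ gives $\pi\le32e^{-K(\lambda)/2}$.

Thus $\pi(y,M)>\alpha$ implies that some $\mu$ with $f(\mu)\le M$ satisfies $\sum_i(\sqrt{y_i}-\sqrt{\mu_i})^2\le2\log(32/\alpha)$. When $f(y)\le M$, take $\mu=y$. Finally, $|\sqrt{y_i}-\sqrt{x_i}|\le\sqrt2$, which proves (b).

**Part (c).** Put $\sigma=\|\nabla f(\mu)\|_\mu$. By (b), the lower limit is at least $f(x_n)-O(\sqrt n)$. It therefore suffices to prove that $\pi(y_n,M_n)\to1-\Phi(h/\sigma)$ whenever $y_n\in x_n+(0,2)^3$ and $\{f(x_n)-M_n\}/\sqrt n\to h>0$.

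Let $(\mu_n,\lambda_n)$ represent $y_n$. Homogeneity, the inverse function theorem and uniqueness give $\mu_n/n\to\mu$ and $\lambda_n\to0$. Then $f(y_n)-M_n=n\lambda_n\{\sigma^2+o(1)\}$, so $\sqrt n\lambda_n\to h/\sigma^2$.

The derivative of $\log q_{\mu_n}$ at zero is $O(1)$. Its second derivative is $-n\{\sigma^2+o(1)\}$ for $\lambda=O(n^{-1/2})$. Hence $q_{\mu_n}(u/\sqrt n)/q_{\mu_n}(0)\to e^{-\sigma^2u^2/2}$. Log-concavity supplies an integrable envelope, and the required limit follows.

**The case $\gamma=0$.** Part (a) is Garwood's result, and (c) follows from the central limit theorem. For (b), let $S=\sum_ix_i$. If $M<S$, Chernoff's inequality gives $P(\mathrm{Poisson}(M)\ge S)\le e^{-(\sqrt S-\sqrt M)^2}$, and we take $\mu=Mx/S$. Otherwise take $\mu=x$. Zero coordinates are handled by continuity of $f_0$. ∎

### A.3 Theorem 1

**Part (a).** Fix $(M,m)\in\Theta$. Lemmas 1(a) and 2(a) and a union bound give $P(M\notin CI_{\rm pair})\le\beta$. This completes the proof if $\beta=\alpha$.

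Otherwise, note that $X-X'$ is Poisson with mean $n(1-\varepsilon)m$ and is independent of $X'$. Condition on $X'$, which fixes $M^\circ$ and both posynomials.

- If $M\ge M^\circ$, then $M\notin I$ implies $\hat U<U(m)\le g(m)$, where $g$ is the posynomial for $U$.
- If $M<M^\circ$, then $M\notin I$ implies $1/\hat L<1/L(m)\le g(m)$, where $g$ is the posynomial for $1/L$.

Only one case applies, so Lemma 1(a) gives $P(M\notin I)\le\alpha'$. By Markov's inequality,

$$P(M\notin CI_{\rm pool})\le P\{P(M\notin I\mid X)\ge1-\varepsilon\}\le\frac{\alpha'}{1-\varepsilon}=\alpha-\beta .$$

Adding the two error probabilities proves (a).

**Part (b).** By homogeneity, take $n=1$. Put $\Lambda=\log(64\omega/\beta)=N\delta^2$. By Chernoff's inequality, the square root of a Poisson count is within $\sqrt\Lambda$ of the square root of its mean with probability at least $1-2e^{-\Lambda}$. This holds for all six relevant counts with probability at least $1-\beta$. Work on that event.

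For the pair attaining $L$, every $\mu$ in Lemma 2(b) satisfies

$$\Big|\sqrt{\mu_i}-\sqrt{m_i^{(j)}}\Big|\le\sqrt\Lambda+\sqrt2+\sqrt{2\Lambda}\le4\delta\sqrt{m_i^{(j)}}.$$

Since $4\delta\le1/2$, we obtain $|\log(\mu_i/m_i^{(j)})|\le16\delta$. Hence $f_{\eta_j}(\mu)\ge e^{-48\delta}L$.

For the pair attaining $U$, write $x=X^{(j)}$ and take $r=\lceil\delta N\rceil\le2\delta N$. The $L^r$ norms of $G_{x,i}$ and $1/G_{x,i}$ are at most $x_i+r$ and $1/(x_i-r)$, respectively. Also,

$$x_i+r\le(1+5\delta)m_i^{(j)},\qquad x_i-r\ge(1-4\delta)m_i^{(j)}.$$

Lemma 1(b), Minkowski's inequality and independence bound the upper limit by

$$(2\omega/\beta)^{1/r}\,\frac{(1+5\delta)^2}{1-4\delta}\,U\le e^{\delta+10\delta+8\delta}\,U .$$

This proves (b). ∎

### A.4 Theorem 2

Let $\phi_L$ and $\phi_U$ be the unique minimum-norm vectors defining $\sigma_L$ and $\sigma_U$.

**Part (a).** For $s>h$, set

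$$m_{n,i}=m_i\Big(1-\frac{s\,\phi_{L,i}}{\sigma_L^2\sqrt n}\Big).$$

The minimum-norm property gives $\langle\nabla\ell_j(m),\phi_L\rangle_m\ge\sigma_L^2$ for every $j$ attaining $L$. Hence $L(m_n)\le L-s/\sqrt n+O(1/n)$. Since $L<U$, the points $(L-h/\sqrt n,m_n)$ eventually lie in a compact subset of $\Theta$.

By (2), rejecting when $L-h/\sqrt n\notin C_n$ is a test of $P_{m_n}$ with asymptotic level at most $\alpha$. Under $P_{m_n}$, the log likelihood ratio of $P_m$ to $P_{m_n}$ converges to $N(-s^2/(2\sigma_L^2),\,s^2/\sigma_L^2)$. The Neyman–Pearson lemma bounds the limiting power at $m$ by $\Phi(s/\sigma_L-z)$. Let $s\downarrow h$. The argument for $U$ uses $\phi_U$ and the opposite sign.

**Part (b).** Put $\hat m=X/n$ and $\check m=(X-X')/\{n(1-\varepsilon)\}$. Call $(X,X')$ *good* if

$$|\hat m-m|\le n^{-1/3},\qquad|\tilde m-m|\le n^{-1/3},\qquad|\check m-\hat m|\le n^{-9/16}.$$

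These differences have standard deviations of orders $n^{-1/2}$, $n^{-3/8}$ and $n^{-5/8}$, and means $O(n^{-3/4})$. Bernstein's inequality shows that a bad outcome has probability $o(\varepsilon)$. Thus $P(\text{bad}\mid X)<\varepsilon$ with probability tending to one. On that event, every $M$ with $P(M\in I\mid X)>\varepsilon$ belongs to $I$ for some good split.

Fix $F\in\{U,1/L\}$, and let $\phi$ be the minimum-norm convex combination of the gradients $\nabla F_j(m)$ with $F_j(m)=F(m)$. We claim that, uniformly over good outcomes,

$$\hat F=F(m)+\phi\cdot(\hat m-m)+\frac{z\|\phi\|_m}{\sqrt n}+o\big(n^{-1/2}+|\hat m-m|\big). \tag{7}$$

It suffices to check sequences of good outcomes along which the weights converge. Since $n^{-1/3}=o(\varepsilon)$ and $\varepsilon\to0$, eventually $J=\{j:F_j(m)=F(m)\}$. The limiting weights minimize the limiting norm. Therefore $g$ converges coefficientwise to a posynomial with value $F(m)$ and gradient $\phi$ at $m$.

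For $j\in J$, tangency at $\tilde m$ and Taylor's theorem give

$$F_j^\dagger(\check m)=F_j(\check m)+O(n^{-2/3})=F(m)+\nabla F_j(m)\cdot(\hat m-m)+o(n^{-1/2}).$$

Lemma 1(c) gives $\hat F=g(\check m)+z\|\phi\|_m/\sqrt n+o(n^{-1/2})$. Together these prove (7).

For $F=1/L$, we have $\phi=-\phi_L/L^2$. Also $M^\circ\to\sqrt{LU}\in(L,U)$ on good outcomes. Consequently $CI_{\rm ETI}$ is contained in an interval whose endpoints are, up to $o_P(n^{-1/2})$,

$$L+\phi_L\cdot(\hat m-m)-\frac{z\sigma_L}{\sqrt n}\qquad\text{and}\qquad U+\phi_U\cdot(\hat m-m)+\frac{z\sigma_U}{\sqrt n}.$$

By the central limit theorem, the limits superior of the two inclusion probabilities are at most the stated values. Theorem 1(a) and part (a) give the reverse inequalities. ∎

### A.5 Propositions 1 and 2

We recall the definition of TIB. For pair counts $(A,B,C)$, the lower moment function is $A(A+B+C-1-M)+\eta_jBC$. The upper one is its negative with $\xi_j$ in place of $\eta_j$. The statistic is $T_n=\max_i\sqrt n\,\bar W_i/S_i$, where $\bar W_i$ and $S_i^2$ are the mean and variance of the $i$th moment function under the fitted Poisson law.

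The first step forms simultaneous $1-\beta_0$ upper confidence bounds for the moments. The second step recenters each bootstrap moment at the minimum of its upper bound and zero, and takes the $1-\alpha+\beta_0$ quantile of the resulting maximum. The test rejects if $T_n$ exceeds this quantile and some upper bound is positive.

*Proof of Proposition 1.* Take $(a,b,c)=(1/t,t,t)$ and $M=L(m)$, and let $t\to\infty$. With probability tending to one, no overlap is observed. Under the fitted law, the moment functions then reduce to $\eta_1BC$ and $-\xi_1BC$. Hence

$$T_n=\{n\hat b\hat c/(\hat b+\hat c+1)\}^{1/2}\to\infty.$$

The centered and studentized bootstrap moments converge to $(Z,-Z)$, with $Z$ standard normal. The critical value is therefore bounded above in probability, and one first-step bound is positive. The true $M$ is rejected with probability tending to one. ∎

*Proof of Proposition 2.* Independence gives $\ell_j=M<u_j$ for every $j$. For the pair $(r,t)$, the coordinate of $\nabla\ell_j$ at capture history $s$ is $1-(1-ks_r)(1-ks_t)$. This expression vanishes at the unobserved history. Under the capture distribution, the variables $1-ks_r$ are independent with mean zero and variance $k-1$. Thus

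$$\langle\nabla\ell_i,\nabla\ell_j\rangle_m=M\{1+(k-1)^2\,\mathbf 1(i=j)\}.$$

Equal weights give $\sigma_L^2=M\{1+2(k-1)/k\}<3M$. Put $\sigma_1^2=M\{1+(k-1)^2\}$.

When $M_n=M-h/\sqrt n$ is tested, the fitted lower moments are $\hat a_j\{\ell_j(\hat m)-M_n\}$. By symmetry and the delta method, $T_n\Rightarrow C\max_j(Z_j+h/\sigma_1)$ for a constant $C>0$ and jointly Gaussian standard normal variables $Z_j$. The centered bootstrap moments have the same Gaussian limit as the centered sample moments.

With limiting probability $1-\beta_0$, the first-step bounds cover the true moments. All lower moments are positive at $M_n$, so on that event they are all recentered at zero. The critical value is then at least $Cq+o_P(1)$, where $q$ is the $1-\alpha+\beta_0$ quantile of $\max_jZ_j$. The limit superior of the rejection probability is therefore at most

$$\beta_0+P\big(\max_jZ_j>q-h/\sigma_1\big).$$

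Nazarov's inequality (Chernozhukov, Chetverikov and Kato 2017) states that the maximum of $\omega$ jointly Gaussian standard normal variables lies in any given interval of length $u$ with probability at most $u(\sqrt{2\log\omega}+2)$. Applying it with $u=h/\sigma_1$ completes the proof. ∎
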